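# How Accurate Can Anticipatory Payoffs Be? A Sharp Fourth-Order Barrier for Rule-Independent Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jeng and Martins showed that a large population can be given a first-order forecast of its payoffs while one Lyapunov function certifies convergence to Nash equilibrium under every well-behaved learning rule. We determine how accurate such a forecast can be. Consider concave potential games with $L$-Lipschitz payoffs, a horizon $h$, and population trajectories of bandwidth $\Omega$. Measure the long-run forecast error per unit of peak speed, up to an arbitrarily small additive tolerance. With five or more strategies, the least worst-case error compatible with convergence under every well-behaved rule is $Lh(h\Omega)^4/192^2$, to leading order as $h\Omega\to0$. For the lower bound, we construct one smooth game and one rule under which every more accurate payoff mechanism, linear or not, has a cycling solution. For the upper bound, we design for each game a finite-dimensional mechanism with a rule-independent Lyapunov function. Even exact foresight can sustain cycles at every horizon, as a congestion game with many parallel links illustrates.

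## I. Introduction

In a population game, many agents revise their strategies according to a learning rule, in response to payoffs supplied by a payoff mechanism [2]. The designer of the mechanism rarely knows the rule. It is therefore valuable to have guarantees for all *well-behaved* rules, which are those that rest at best responses and otherwise move the population at an acute angle to the payoff vector.

An anticipatory mechanism reports an estimate of the payoffs a short time ahead, as a navigation service does when it announces expected delays. We ask how good this estimate can be if the population must still learn a Nash equilibrium under every well-behaved rule.

### A. Anticipation and the Gap We Address

Linear anticipation was proposed in [3] and studied through passivity in [4]. Counterclockwise dissipativity (CCW) [7] extended the convergence guarantees to all well-behaved rules [5], [6]. For a game $\mathcal F$ with a strictly concave potential, Jeng and Martins [1] treat the nonlinear mechanism

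$$\dot q=\lambda(x-q),\qquad p=\mathcal F(x)+k\big(\mathcal F(x)-\mathcal F(q)\big).\tag{1}$$

They construct a rule-independent Lyapunov function and observe that $p(t)$ is a first-order forecast of $\mathcal F(x(t+k/\lambda))$.

A band-limited trajectory can be predicted to any accuracy, so one might expect larger mechanisms to improve on (1) without limit. We know of no earlier result that excludes this. The converse passivity theorem of [8] concerns linear filters within the replicator rule and proceeds by linearization. Linearization does not reveal the obstruction found here, because in an affine concave game exact foresight dissipates energy at all frequencies below $\pi/h$. Perfect foresight dynamics [9] are a different model, in which agents optimize discounted future payoffs.

### B. Main Objective, Contributions and Paper Structure

Our objective is to find the least forecast error per unit speed, $\gamma^*$, that is compatible with rule-independent learning. For concave potentials on $\mathbb R^n$ with $L$-Lipschitz gradient and $n\ge5$ strategies, we prove

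$$\gamma^*=\frac{Lh\,(h\Omega)^4}{192^2}\Big(1+O\big((h\Omega)^2\big)\Big).\tag{2}$$

The lower bound assumes nothing about the structure of the mechanism, not even that it is CCW. The upper bound retains global asymptotic stability and a rule-independent Lyapunov function. By comparison, the worst-case error of (1) is at least of order $Lh(h\Omega)$. Thus (1) can be improved by three powers of $h\Omega$, and no further.

Several tools are borrowed. The mollified squared distance to the convex hull of a cycle was used against the heavy-ball method in [10]. We apply it to a two-frequency moment curve, whose hull is described in [11]. Our energy inequality uses a multiplier of Zames–Falb type [12]. Two-frequency limitations of such multipliers appear in [13], and their link with periodic orbits in [14]. Paying for an active signal from a budget of dissipated energy is the energy-tank idea from robotics [15], [16].

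**Paper structure.** §II formulates the problem. §III proves the lower bound, and §IV and §V prove the upper bound. §VI treats a congestion game and §VII concludes.

**Notation.** Norms are Euclidean, $\|u\|_\infty:=\sup_t\|u(t)\|$, $[a]_+:=\max\{a,0\}$, and $\mathbf 1$ is the all-ones vector. Dots denote time derivatives and primes denote other derivatives. Identities involving derivatives of Lipschitz signals hold almost everywhere.

## II. Framework and Problem Formulation

### A. Learning Rules and Evolutionary Dynamics

Let $\mathbb X$ be the probability simplex in $\mathbb R^n$ and $\mathbb{TX}:=\mathbf 1^\perp$. A rule is a locally Lipschitz map $\mathcal T:\mathbb X\times\mathbb R^n\to\mathbb R^{n\times n}_{\ge0}$. It drives the population state by

$$\dot x=\mathcal V(x,p),\qquad \mathcal V_i:=\sum_j\big(x_j\mathcal T_{ji}-x_i\mathcal T_{ij}\big).\tag{EDM}$$

Write $\mathbb B(p):=\arg\max_{z\in\mathbb X}z^\top p$ and $\rho(x,p):=p^\top\mathcal V(x,p)$.

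**Definition 1 (Well-behaved rule).** A rule is well-behaved if $\mathcal V(x,p)=0$ when $x\in\mathbb B(p)$ and $\rho(x,p)>0$ otherwise.

This is equivalent to the definition in [1]. Smith's rule $\mathcal T_{ij}=[p_j-p_i]_+$ is an example.

### B. Games and Payoff Mechanisms

Fix $0\le\mu<L$ and put $M:=L-\mu$.

**Assumption 1.** The game is $\mathcal F=\nabla f$ with $f:\mathbb R^n\to\mathbb R$, where $\mathcal F$ is $L$-Lipschitz and $f+\frac\mu2\|\cdot\|^2$ is concave.

The Nash equilibria $\mathbb{NE}(\mathcal F)$ are then the points at which $f$ attains its maximum $f_{\max}$ over $\mathbb X$. A payoff mechanism is a system

$$\dot w=\mathcal G(x,w),\qquad p=\mathcal H(x,w),\tag{PM}$$

with locally Lipschitz $\mathcal G,\mathcal H$ and a compact, finite-dimensional, forward invariant state set $\mathbb Q$. It is CCW if $\int_0^T x^\top\dot p\,dt$ is bounded below over all $T$ and all Lipschitz inputs.

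**Definition 2 (Safe and certified mechanisms).** A mechanism is *safe* if, for every well-behaved rule, $x(t)$ approaches $\mathbb{NE}(\mathcal F)$ along every solution of (EDM)–(PM).

It is *certified* if there is a $C^1$ function $\mathcal L\ge0$ on $\mathbb X\times\mathbb Q$, with nonempty zero set $\mathbb E$, such that for every well-behaved rule:

- $\mathbb E$ consists of equilibria with $x\in\mathbb{NE}(\mathcal F)$ and $p=\mathcal F(x)$;
- $\frac d{dt}\mathcal L<0$ outside $\mathbb E$.

For a certified mechanism, $\mathbb E$ is globally asymptotically stable by Lyapunov's theorem. In particular, the mechanism is safe.

### C. Problem Formulation

Fix a horizon $h>0$ and a bandwidth $\Omega>0$. Throughout, we assume

$$\epsilon:=h\Omega\le2 .$$

Let $\mathscr X_\Omega$ be the set of continuous $x:\mathbb R\to\mathbb X$ whose distributional Fourier transform is supported in $[-\Omega,\Omega]$. By Bernstein's inequality [17], these trajectories are smooth and $\|x^{(j)}\|_\infty\le\Omega^j$.

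**Definition 3 (Accuracy).** A mechanism is $(\gamma,\delta)$-accurate if, for every input $x\in\mathscr X_\Omega$ and every initial state,

$$\limsup_{t\to\infty}\big\|p(t)-\mathcal F(x(t+h))\big\|\le\gamma\|\dot x\|_\infty+\delta .$$

We seek the infimum $\gamma^*$ of those $\gamma>0$ such that every game satisfying Assumption 1 has a safe $(\gamma,\delta)$-accurate mechanism for every $\delta>0$.

**Remark 1 (First-order anticipation).** Take $\mathcal F(x)=-Lx$ in (1), with any constants $k,\lambda>0$. The error has transfer function $-L\big(1+\frac{ks}{s+\lambda}-e^{hs}\big)$. Its real part at $s=i\Omega$ has modulus at least $L(1-\cos\epsilon)$. The error per unit speed is therefore at least $L(1-\cos\epsilon)/\Omega\sim Lh\epsilon/2$.

## III. From Accurate Forecasts to Cycles

A population that follows its current payoffs climbs the potential and cannot cycle. We construct a closed trajectory that always follows its *future* payoffs.

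### A. A Rule That Follows a Given Cycle

**Lemma 1.** Let $\bar x$ be a periodic trajectory in the relative interior of $\mathbb X$, with $\dot{\bar x}=Y(\bar x)$ for an affine map $Y$. For every $\rho_0>0$ there is a well-behaved rule such that

$$p^\top\dot{\bar x}(t)\ge\rho_0\implies\mathcal V(\bar x(t),p)=\dot{\bar x}(t).$$

**Proof.** Choose $c>0$ with $\bar x+\dot{\bar x}/c\in\mathbb X$ at all times. Let $\pi(x)$ be the projection of $x+Y(x)/c$ onto $\mathbb X$, and put $Z(x):=c(\pi(x)-x)$. Define

$$\vartheta:=\min\{1,[p^\top Z(x)]_+/\rho_0\},\qquad \mathcal T_{ij}:=\vartheta c\,\pi_j(x)+(1-\vartheta)[p_j-p_i]_+ .$$

This rule is locally Lipschitz, and $\mathcal V=\vartheta Z+(1-\vartheta)\mathcal V^{\rm Smith}$.

If $x\in\mathbb B(p)$, then $p^\top Z\le0$, so $\vartheta=0$ and $\mathcal V=0$. Otherwise $p^\top\mathcal V^{\rm Smith}>0$, and $p^\top Z>0$ whenever $\vartheta>0$, so $\rho>0$. The implication holds because $Z(\bar x)=\dot{\bar x}$. $\square$

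### B. A Curve With Short Supporting Chords

Let $N\ge2$ be even and put $d:=3\epsilon/4<\pi/2$. Define

$$U(\sigma):=\frac{\sin\sigma}{\sin(\sigma/N)},\qquad \Theta(\sigma):=NU(d)\cos(\sigma/N)-\cos\sigma .$$

**Lemma 2.** The function $\Theta$ attains its global maximum at $\pm d$, and $\Theta'>0$ on $(0,d)$. Also $0<U(d)\le N$.

**Proof.** The function $\Theta$ is even and $2\pi N$-periodic, and on $(0,N\pi)$

$$\Theta'(\sigma)=\sin(\sigma/N)\big(U(\sigma)-U(d)\big).$$

On $(0,\pi/2]$, the function $U(\sigma)=\sum_{j=0}^{N-1}\cos\big((N-1-2j)\sigma/N\big)$ is positive, strictly decreasing and at most $N$. On $[\pi/2,N\pi-\pi/2]$ we have $U\le1/\sin(\pi/2N)=U(\pi/2)$. On $(N\pi-\pi/2,N\pi)$ we have $U<0$, since $N$ is even. Hence $\Theta'$ is positive on $(0,d)$ and negative on $(d,N\pi)$. $\square$

Regard $\mathbb C^2$ as $\mathbb R^4$, with real inner product $\langle\cdot,\cdot\rangle$, and set

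$$\xi(\sigma):=\big(Ne^{i\sigma/N},\,e^{i\sigma}\big),\qquad \nu(\sigma):=\big(U(d)e^{i(\sigma-d)/N},\,-e^{i(\sigma-d)}\big).$$

Then

$$\langle\nu(\sigma),\xi(\sigma_1)\rangle=\Theta(\sigma_1-\sigma+d).\tag{3}$$

By Lemma 2, $\nu(\sigma)$ is an outward normal at $\xi(\sigma)$ to the convex hull $\mathcal C$ of the curve $\xi$. The same supporting hyperplane touches the curve at the earlier phase $\sigma-3\epsilon/2$. At phase $\sigma-\epsilon$, the curve is still moving away from the hyperplane that it will touch one horizon later. This is the source of the cycle.

### C. The Lower Bound

Define

$$a:=\frac{\sin^3(\epsilon/4)}{3\epsilon},\qquad \kappa_-:=\Big(\frac a{1+a}\Big)^2,\qquad \gamma_-:=h\,(M\kappa_--\mu).\tag{4}$$

**Theorem 1.** Let $n\ge5$ and $0\le\gamma<\gamma_-$. There exist

- a game satisfying Assumption 1, with $f\in C^\infty$ and $\nabla^2f\prec0$,
- a well-behaved rule, and
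- a tolerance $\delta>0$,

such that every $(\gamma,\delta)$-accurate mechanism has a closed-loop solution whose population state is periodic and nonconstant. In particular, no such mechanism is safe.

**Proof.** Since $\gamma<\gamma_-$ is strict, we may increase $\mu$ slightly and assume $\mu>0$. Put $a_N:=\Theta'(\epsilon/4)/(4\epsilon)>0$. As $N\to\infty$,

$$\Theta'(\epsilon/4)\to\sin(\epsilon/4)-\tfrac13\sin(3\epsilon/4)=\tfrac43\sin^3(\epsilon/4),$$

so $a_N\to a$. Fix an even $N$ with

$$\hat\gamma:=h\Big(\frac{Ma_N^2}{(1+a_N)^2}-\mu\Big)>\gamma .$$

*The game and the cycle.* Embed $\mathbb C^2$ linearly and isometrically in $\mathbb{TX}$. Put $x^*:=\mathbf 1/n$ and $\zeta:=\xi+a_N\nu$. Choose $\varrho>0$ so small that

$$\bar x(t):=x^*+\varrho\,\zeta(\Omega t)$$

stays in the relative interior of $\mathbb X$. This trajectory is periodic, lies in $\mathscr X_\Omega$, and solves an affine differential equation. Its speed $S:=\varrho\Omega\|\zeta'\|$ is a positive constant. Define

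$$f(x):=-\tfrac M2\operatorname{dist}(x,\,x^*+\varrho\,\mathcal C)^2-\tfrac\mu2\|x-x^*\|^2 .\tag{5}$$

Half the squared distance to a closed convex set is convex, and its gradient $x-\operatorname{proj}(x)$ is 1-Lipschitz. So Assumption 1 holds. Since $\zeta(\sigma)$ projects onto $\mathcal C$ at $\xi(\sigma)$,

$$\mathcal F(\bar x(t))=-\varrho\,(Ma_N\nu+\mu\zeta)(\Omega t).\tag{6}$$

*Correlation with future payoffs.* From (3) and Lemma 2,

$$\begin{aligned}
\langle\nu(\sigma+\epsilon),\xi'(\sigma)\rangle&=\Theta'(-\epsilon/4)=-4\epsilon a_N,\\
\langle\nu(\sigma+\epsilon),\nu'(\sigma)\rangle&=\tfrac{U(d)^2}{N}\sin\tfrac\epsilon N+\sin\epsilon\le2\epsilon .
\end{aligned}$$

Hence $\langle\nu(\sigma+\epsilon),\zeta'(\sigma)\rangle\le-2\epsilon a_N$. Using $\sin u\le u$ in each coordinate gives $\langle\zeta(\sigma+\epsilon),\zeta'(\sigma)\rangle\le\epsilon\|\zeta'\|^2$. Also $\|\zeta'\|\le\sqrt2(1+a_N)$. Therefore, for all $t$,

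$$\mathcal F(\bar x(t+h))^\top\dot{\bar x}(t)\ \ge\ \varrho^2\Omega\epsilon\big(2Ma_N^2-\mu\|\zeta'\|^2\big)\ \ge\ \hat\gamma S^2 .\tag{7}$$

*Closing the loop.* Let $\delta:=(\hat\gamma-\gamma)S/4$. Convolve $f$ with a smooth probability density supported in the ball of radius $\delta/L$. This preserves Assumption 1, makes $f$ smooth, and changes $\mathcal F$ by at most $\delta$. Take the rule of Lemma 1 with $\rho_0:=\delta S$.

Drive any $(\gamma,\delta)$-accurate mechanism with the input $\bar x$. After some time $t_0$ its error is at most $\gamma S+2\delta$. By (7),

$$p(t)^\top\dot{\bar x}(t)\ge\hat\gamma S^2-(\gamma S+3\delta)S=\rho_0,\qquad t\ge t_0 .$$

Thus $(\bar x,w)$ solves the autonomous closed loop from $t_0$ on. The Nash equilibrium is unique, so $\bar x$ does not approach it. $\square$

### D. Rules That Only Switch to Better Strategies

The rule of Lemma 1 lets some agents switch to worse strategies. For exact foresight,

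$$\dot x(t)=\mathcal V\big(x(t),\mathcal F(x(t+h))\big),\tag{8}$$

this can be avoided by using more strategies.

**Proposition 1.** Let $\gamma_->0$. For some $n$ there are a game satisfying Assumption 1 and a pairwise comparison rule $\mathcal T_{ij}=c_{ij}(p)[p_j-p_i]_+$, with Lipschitz $c_{ij}>0$, such that (8) has a nonconstant periodic solution in $\mathscr X_\Omega$.

**Proof.** Use the construction (5)–(7) with $\gamma=0$, without mollifying, and choose the embedding as follows. Let $\alpha_1,\dots,\alpha_n$ be the vectors of $n/8$ independent uniformly random orthonormal bases of $\mathbb R^4$, together with their negatives. Then $X\mapsto(2\langle\alpha_j,X\rangle/\sqrt n)_j$ is an isometry into $\mathbb{TX}$. Almost surely the $\alpha_j$ equidistribute on the sphere as $n\to\infty$.

Let $X_p$ and $X_v$ be the unit vectors in $\mathbb R^4$ along $p(t):=\mathcal F(\bar x(t+h))$ and $\dot{\bar x}(t)$. By (6) and (7), $c_0:=\langle X_p,X_v\rangle$ is positive and independent of $t$, $n$ and $\varrho$.

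Call a nonempty proper set $A$ of strategies *upper* if $i\in A$ and $p_j>p_i$ imply $j\in A$. We claim that, for large $n$, $\sum_{j\in A}\dot{\bar x}_j>0$ for all $t$ and all upper sets. Such a set lies between $\{j:\langle\alpha_j,X_p\rangle>c\}$ and $\{j:\langle\alpha_j,X_p\rangle\ge c\}$ for some $c$. There are three cases.

- If $c>1-c_0^2/2$, then $\|\alpha_j-X_p\|<c_0$ on $A$, so every summand is positive.
- If $c<-1+c_0^2/2$, then likewise $\dot{\bar x}_j<0$ outside $A$, and the full sum is zero.
- Otherwise, $\frac1n\sum_{j\in A}\langle\alpha_j,X_v\rangle$ tends to $c_0\int_{\langle\alpha,X_p\rangle>c}\langle\alpha,X_p\rangle\,d\alpha$, which is positive and bounded away from zero. The convergence is uniform, because spherical caps form a compact family with null boundaries.

This proves the claim. Now let $\ell\in\mathbb R^n$ be nonconstant, with $\ell_j\ge\ell_i$ whenever $p_j>p_i$. Summing over its superlevel sets gives $\ell^\top\dot{\bar x}>0$. By separation, $\dot{\bar x}$ lies in the interior, relative to $\mathbb{TX}$, of the cone generated by the differences of basis vectors $\mathbf e_j-\mathbf e_i$ with $p_j>p_i$.

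Hence, at each $t$, the linear map

$$(c_{ij})\mapsto\sum_{i,j}c_{ij}\,\bar x_i\,[p_j-p_i]_+(\mathbf e_j-\mathbf e_i)$$

is onto $\mathbb{TX}$ and takes the value $\dot{\bar x}$ at some strictly positive $(c_{ij})$. The map is Lipschitz in $t$, so positive Lipschitz solutions exist locally in $t$. A partition of unity gives a periodic one. By (6), $t\mapsto p(t)$ smoothly embeds one period as a closed curve. The $c_{ij}$ are therefore Lipschitz functions of $p$ on that curve, and they extend to positive Lipschitz functions on $\mathbb R^n$. $\square$

## IV. The Energy Supplied by Exact Foresight

We now show that (7) is asymptotically the worst case, in every dimension.

### A. Band-Limited Inequalities

For scalar signals, write $\alpha\preceq\beta$ if $\int_I(\alpha-\beta)\,dt\le B$ for all bounded intervals $I\subset[0,\infty)$. The constant $B$ must not depend on $I$, on $x\in\mathscr X_\Omega$, or on any initial state. Write $\alpha\simeq\beta$ if the relation holds in both directions. If $\phi$ is uniformly bounded, then $\dot\phi\simeq0$ and $\phi(\cdot+\tau)\simeq\phi$.

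Let $A(s)$ be analytic near the band $i[-\Omega,\Omega]$, with $A(\bar s)=\overline{A(s)}$. Multiply $A(i\omega)$ by an even smooth cutoff, valued in $[0,1]$ and equal to one near $[-\Omega,\Omega]$. Let $k_A$ be the inverse Fourier transform of the product. For bounded $u$ with spectrum in $[-\Omega,\Omega]$, the signal $A[u]:=k_A*u$ does not depend on the cutoff. Products of symbols act by composition, $s[u]=\dot u$, and $e^{\tau s}[u]=u(\cdot+\tau)$.

**Lemma 3.** For $x\in\mathscr X_\Omega$, the following hold:

**(a)** if $|A|^2<c$ on the band, then $\|A[\dot x]\|^2\preceq c\|\dot x\|^2$;

**(b)** if $\operatorname{Re}A>c$ on the band, then $\dot x^\top A[\dot x]\succeq c\|\dot x\|^2$.

**Proof.** (a) Choose the cutoff so that $|\hat k_A|^2\le c$ everywhere. Split $A[\dot x]=u_1+u_2$, with $u_1:=k_A*(1_I\dot x)$. Plancherel's theorem gives $\int\|u_1\|^2\le c\int_I\|\dot x\|^2$. Both $u_1$ and $u_2$ are bounded by $\Omega\|k_A\|_{L^1}$, and $\int_I\|u_2\|\le\Omega\int|\tau k_A(\tau)|\,d\tau$. So the terms involving $u_2$ have uniformly bounded integrals.

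(b) For small $\alpha>0$ we have $|1-\alpha A|^2<1-2\alpha c$ on the band. Apply (a) to $1-\alpha A$ and expand the square. $\square$

### B. The Energy Inequality

Put $\theta:=\frac32(1+\epsilon^2/96)^{-1}$ and $\beta:=1-3/\theta^2$, and define

$$W(s):=\frac{e^{-s}-\beta-3\theta^{-3}(1-e^{-\theta s})/s}{1-e^{\theta s}} .$$

The singularity at zero is removable, so $W$ is analytic for $|s|<4\pi/3$. Set

$$\kappa_+:=\frac{\theta^3}6\max_{|\omega|\le\epsilon}|W(i\omega)|^2,\qquad \gamma_+:=h\Big(M\kappa_+-\mu\frac{\sin\epsilon}\epsilon\Big).\tag{9}$$

**Proposition 2.** Under Assumption 1, for every real $\gamma_0>\gamma_+$ and for $x\in\mathscr X_\Omega$,

$$\mathcal F(x(t+h))^\top\dot x(t)\preceq\gamma_0\|\dot x(t)\|^2 .\tag{10}$$

Moreover, both $\kappa_-$ and $\kappa_+$ equal $(\epsilon^2/192)^2\,(1+O(\epsilon^2))$.

**Proof.** The function $\psi:=-f-\frac\mu2\|\cdot\|^2$ is convex with $M$-Lipschitz gradient. Such functions satisfy [18, Theorem 2.1.5]

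$$\psi(y)\ge\psi(x)+\nabla\psi(x)^\top(y-x)+\tfrac1{2M}\|\nabla\psi(x)-\nabla\psi(y)\|^2 .\tag{11}$$

Put $u(t):=\nabla\psi(x(t))$, $\tau:=\theta h$, $c:=3/(h\theta^3)$ and $r:=W(hs)[\dot x]$. The definition of $W$ is equivalent to the identity

$$\dot x(t-h)=\beta\dot x(t)+c\big(x(t)-x(t-\tau)\big)+r(t)-r(t+\tau).$$

Take the inner product with $u(t)$, and write $\Delta u:=u(t)-u(t-\tau)$. The three contributions satisfy

$$u^\top\dot x\simeq0,\qquad u^\top\big(x(t)-x(t-\tau)\big)\succeq\frac{\|\Delta u\|^2}{2M},\qquad u^\top\big(r(t)-r(t+\tau)\big)\simeq\Delta u^\top r,$$

where the second relation follows from (11). Consequently,

$$u(t+h)^\top\dot x(t)\simeq u(t)^\top\dot x(t-h)\succeq\frac c{2M}\|\Delta u\|^2+\Delta u^\top r\ge-\frac{Mh\theta^3}6\|r\|^2 .$$

Lemma 3(a) bounds the last term. Next, $x(t+h)^\top\dot x(t)\simeq\dot x^\top A[\dot x]$ with $A:=(e^{hs}-1)/s$. On the band,

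$$\operatorname{Re}A(i\omega)=\frac{\sin(h\omega)}{\omega}\ge h\,\frac{\sin\epsilon}\epsilon,$$

so Lemma 3(b) applies. Since $\mathcal F(x)=-u-\mu x$, the two estimates give (10).

For the expansion, the numerator of $W$ is

$$\Big(\frac3{2\theta}-1\Big)s+\Big(\frac\theta8-\frac16\Big)s^3+\Big(\frac1{24}-\frac{\theta^2}{40}\Big)s^4+O(s^5).$$

Divide by $s$ and put $s=i\omega$ with $|\omega|\le\epsilon$. The real part is $\epsilon^2/96-\omega^2/48+O(\epsilon^4)$ and the imaginary part is $O(\epsilon^3)$. The largest squared modulus is therefore $(\epsilon^2/96)^2(1+O(\epsilon^2))$. Also $|1-e^{i\theta\omega}|^2=\theta^2\omega^2(1+O(\epsilon^2))$ and $\theta/6=\frac14+O(\epsilon^2)$. This gives the expansion of $\kappa_+$, and that of $\kappa_-$ is immediate from (4). $\square$

## V. A Certified Mechanism That Attains the Barrier

Proposition 2 suggests the payoff $\mathcal F(x(t+h))-\gamma\dot x(t)$. This payoff is not causal, and (10) says nothing about closed-loop trajectories outside $\mathscr X_\Omega$. We overcome both difficulties by steering a smoothed state like the one in (1) and charging the steering to a budget.

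### A. The Mechanism

Fix $\gamma>[\gamma_+]_+$ and $\delta>0$. Choose $\gamma_0$ strictly between $[\gamma_+]_+$ and $\gamma$, and put

$$\eta:=(\gamma-\gamma_0)/5,\qquad \gamma_1:=\gamma-\eta .$$

Let $\Pi$ be the projection onto the ball of radius $\delta/3$ about the origin.

The function $e^{hs}$ has a power series in $s/(1+s)$ that converges locally uniformly on $\operatorname{Re}s>-1/2$. Write its partial sum of degree $J\ge1$ as

$$K(s)=\sum_{j=0}^Jc_j(1+s)^{-j},\qquad\text{so that }\sum_jc_j=1 .$$

The mechanism has state $w=(z_1,\dots,z_J,q,b)$ and positive parameters $k$, $b_1$, $b_2$. With $z_0:=x$ and $v:=x-q$, it is

$$\begin{aligned}
\dot z_j&=z_{j-1}-z_j,\qquad \dot q=v+m,\qquad \dot b=\min\{P,\ b_1(b_2-b)\},\\
p&=\mathcal F(x)-kv,
\end{aligned}\tag{12}$$

where

$$\begin{aligned}
y&:=\textstyle\sum_jc_jz_j,& e_0&:=\mathcal F(y)-\mathcal F(x),\\
g&:=\min\{1,[b]_+/b_1\},& e&:=g\,e_0,\\
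m&:=\gamma^{-1}\big(kv+e-\Pi(kv+e)\big),& P&:=kv^\top m-\eta\|m\|^2+\tfrac k2\|v\|^2 .
\end{aligned}$$

Here $y$ predicts $x(t+h)$ and $e_0$ is the desired toll. The gate $g$ withdraws the toll as the budget $b$ runs out.

Since $(kv+e)^\top m\ge\gamma\|m\|^2$, we have

$$P\ \ge\ \gamma_1\|m\|^2-e^\top m+\tfrac k2\|v\|^2\ \ge\ -\frac{\|e\|^2}{4\gamma_1}.\tag{13}$$

In particular $P\ge0$ when $b=0$, so $[0,b_2]$ is invariant for $b$. Each $z_j$ stays in $\mathbb X$. Also $\dot q$ equals $(1+k/\gamma)(x-q)$ plus a term bounded independently of $k,b_1,b_2$. Hence some ball $\{\|q\|\le R\}$, with $R\ge1$ independent of these parameters, is invariant. We take $\mathbb Q$ to be the product of these sets.

### B. Rule-Independent Lyapunov Function

**Lemma 4.** Under Assumption 1, mechanism (12) is certified and CCW for all values of $J,k,b_1,b_2$.

**Proof.** The deviations $\tilde z_j:=z_j-q$ obey

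$$\dot{\tilde z}_j=\tilde z_{j-1}-\tilde z_j-v-m,\qquad \tilde z_0=v .$$

Thus $\tilde z=(\tilde z_1,\dots,\tilde z_J)$ solves a stable linear system with inputs $v$ and $m$. Scaling down a quadratic Lyapunov function gives a positive definite form $Q(\tilde z)$ and $c>0$ with

$$\dot Q\le-c\|\tilde z\|^2+\tfrac k4\|v\|^2+\eta\|m\|^2 .$$

Define

$$V:=f_{\max}-f(x)+\tfrac k2\|v\|^2+Q,\qquad \mathcal D:=\tfrac k4\|v\|^2+c\|\tilde z\|^2 .$$

The derivative of $V-Q$ is $-p^\top\dot x-k\|v\|^2-kv^\top m$. Hence, for every Lipschitz input,

$$\dot V\le-p^\top\dot x-\mathcal D-P,\qquad \dot b\le P.\tag{14}$$

The bounded function $V+b+p^\top x$ therefore has derivative at most $x^\top\dot p$, which proves CCW.

Both $v$ and $y-x$ are linear in $(v,\tilde z)$. So there is $V_0>0$ such that $V\le V_0$ implies $\|kv+e\|\le\delta/3$, and hence $m=0$ and $P\ge0$. Take a nondecreasing $C^1$ function $\chi$ with $\chi(0)=0$ and $\chi=1$ on $[V_0,\infty)$, and set

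$$\mathcal L:=V+\chi(V)\,b .$$

In closed loop, $p^\top\dot x=\rho\ge0$. Where $V\ge V_0$, we have $\dot{\mathcal L}=\dot V+\dot b$. Where $V<V_0$, we have $\chi'(V)b\dot V\le0$ and $\chi(V)\dot b\le P$. In both cases (14) gives

$$\dot{\mathcal L}\le-\rho-\mathcal D .$$

The zero set of $\mathcal L$ is

$$\mathbb E=\{x\in\mathbb{NE}(\mathcal F),\ q=z_1=\dots=z_J=x,\ b\in[0,b_2]\},$$

and it consists of equilibria with $p=\mathcal F(x)$. If $\mathcal D=\rho=0$, then $q=z_j=x$, $p=\mathcal F(x)$ and $x\in\mathbb B(p)$, so the state lies in $\mathbb E$. $\square$

### C. The Upper Bound

**Theorem 2.** Let $n\ge2$, $\gamma>[\gamma_+]_+$ and $\delta>0$, and let Assumption 1 hold. The parameters of (12) can be chosen so that, for every $x\in\mathscr X_\Omega$ and every initial state in $\mathbb Q$,

$$\limsup_{t\to\infty}\big\|p(t)-\mathcal F(x(t+h))+\gamma\dot x(t)\big\|\le\delta .$$

In particular, there is a certified, CCW, $(\gamma,\delta)$-accurate mechanism.

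**Proof.** We choose $J,k,b_1,b_2$ in that order. Once $J$ and $k$ are fixed, $|P|$ has a bound independent of $b_1$ and $b_2$. We require $b_1$ to exceed that bound. Then

$$|\dot g|\le1,\qquad\text{and}\qquad \dot b=P\ \text{ whenever }b\le b_2-1.\tag{15}$$

No constant below, including those hidden in $\preceq$, depends on $b_2$.

*Choice of $J$.* Let $E:=(K-e^{hs})/s$. Then $y(t)-x(t+h)$ equals $E[\dot x]$ plus a transient. The transient and its derivative decay exponentially, uniformly in the input and the initial state, so they do not affect $\preceq$.

As $J\to\infty$, $E$ tends to zero locally uniformly, along with its derivatives. For a fixed cutoff this gives $\|k_E\|_{L^1}\to0$. Choose $J$ with $L\|k_E\|_{L^1}<\min\{\eta,\delta/(3\Omega)\}$. The prediction error $e_1:=\mathcal F(y)-\mathcal F(x(t+h))$ then satisfies

$$\limsup_{t\to\infty}\|e_1\|\le\delta/3,\qquad \|e_1\|^2\preceq\eta^2\|\dot x\|^2 .\tag{16}$$

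Now combine (10) with $\mathcal F(x)^\top\dot x\simeq0$ and $e_1^\top\dot x\le\frac1{2\eta}\|e_1\|^2+\frac\eta2\|\dot x\|^2$. We obtain

$$\alpha:=(\gamma_0+\eta)\|\dot x\|^2-e_0^\top\dot x\succeq0 .\tag{17}$$

Also $\|e_0\|\le L\|y-x\|$ and $\|\dot e_0\|\le L(\|\dot y\|+\|\dot x\|)$. Up to transients, $y-x$, $\dot y$ and $\ddot x$ all have the form $A[\dot x]$. By Lemma 3(a) and (15), there is $C$, independent of $k$ and $b_1$, such that

$$\Sigma:=\|e_0\|^2+\|\dot e_0\|^2+\|e\|^2+\|\dot e\|^2+\|\dot x\|^2+\|\ddot x\|^2$$

satisfies

$$\Sigma\le C,\qquad \Sigma\preceq C\|\dot x\|^2 .\tag{18}$$

*Choice of $k$.* Put $\phi:=e-2\gamma_1\dot x$. In (13), use $\|m\|^2\ge2\dot x^\top m-\|\dot x\|^2$ and $m=\dot x-v-\dot v$. This gives

$$P\ge\gamma_1\|\dot x\|^2-e^\top\dot x+\phi^\top(v+\dot v)+\tfrac k2\|v\|^2 .$$

Since $\phi^\top v$ is bounded, $\phi^\top\dot v\simeq-\dot\phi^\top v$. Completing the square and using (18), we get, for all large $k$,

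$$P\succeq\gamma_1\|\dot x\|^2-e^\top\dot x-\frac{\|\phi-\dot\phi\|^2}{2k}\succeq(\gamma-2\eta)\|\dot x\|^2-e^\top\dot x .\tag{19}$$

The tracking error $e_2:=kv+e-\gamma\dot x$ obeys

$$\dot e_2=-\Big(1+\frac k\gamma\Big)e_2+\frac k\gamma\Pi(kv+e)+(e+\dot e)-\gamma(\dot x+\ddot x).$$

The last two terms are bounded independently of $k$, by (18). Fix $k$ so large that (19) holds and

$$\limsup_{t\to\infty}\|e_2\|\le2\delta/3 .\tag{20}$$

*Choice of $b_1$.* Let $B_1$ be the constant in (17). On $I=[t_0,t_1]$ define

$$\Lambda(t):=\max_{t_0\le t'\le t}\Big(-\int_{t'}^t\alpha\Big).$$

Then $\Lambda(t_0)=0$, $0\le\Lambda\le B_1$ and $\alpha\ge-\dot\Lambda$. Integration by parts gives

$$\int_Ig\alpha\ge-B_1-B_1\int_I[-\dot g]_+ .$$

By (13), $[-\dot g]_+\le\|e_0\|^2/(4\gamma_1b_1)$. Requiring also $b_1\ge B_1C/(4\gamma_1\eta)$ and using (18), we find $g\alpha\succeq-\eta\|\dot x\|^2$. Since $g\le1$ and $\gamma_0>0$, it follows that $e^\top\dot x\preceq(\gamma_0+2\eta)\|\dot x\|^2$. With (19), there is $B_2$ such that

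$$\int_IP\ge\eta\int_I\|\dot x\|^2-B_2\qquad\text{for all }I.\tag{21}$$

*Choice of $b_2$.* Take $b_2:=b_1+B_2+1$. We claim that $e-e_0\to0$.

Suppose first that $\int_0^\infty\|\dot x\|^2=\infty$. By (15) and (21), $b\ge b_2-1$ at some time. Applying (21) to each later excursion below $b_2-1$ shows that $b\ge b_1$ from then on. So eventually $g=1$.

Suppose instead that the integral is finite. By (18), $e_0$ is square integrable and Lipschitz, so $e_0\to0$ and $e\to0$. This proves the claim.

Finally,

$$p-\mathcal F(x(t+h))+\gamma\dot x=(e-e_0)+e_1-e_2,$$

so (16) and (20) give the asserted bound. Lemma 4 completes the proof. $\square$

### D. The Barrier and Further Discussion

**Theorem 3.** For $n\ge5$ and $\epsilon\le2$,

$$[\gamma_-]_+\le\gamma^*\le[\gamma_+]_+ .$$

The same bounds hold if "safe" is replaced by "certified" in the definition of $\gamma^*$. For $\mu=0$, we have $\gamma^*>0$, and (2) holds with an implied constant independent of $n$, $L$, $h$ and $\Omega$.

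**Proof.** Combine Theorems 1 and 2 with the expansion in Proposition 2. $\square$

**Strongly concave games.** As $\mu/L\to0$, both $\gamma_-$ and $\gamma_+$ change sign at

$$h\Omega=(1+o(1))\,\sqrt{192}\,(\mu/L)^{1/4}.\tag{22}$$

When $\gamma_+<0$, certified forecasts can be made arbitrarily accurate. Exact foresight is then harmless within the band. Indeed, let $x\in\mathscr X_\Omega$ solve (8) for a well-behaved rule. The left side of (10) is nonnegative, and taking $\gamma_0<0$ gives $\int_0^\infty\|\dot x\|^2<\infty$. Hence $\dot x\to0$, and every limit point satisfies $\mathcal V(x,\mathcal F(x))=0$, so it is a Nash equilibrium.

When $\gamma_->0$, Proposition 1 gives a cycle. So (22) is also the asymptotic threshold for band-limited cycles of (8), even if only pairwise comparison rules are allowed, provided the number of strategies is unrestricted.

**Scope.** Theorem 1 uses a rule built for the purpose. It makes no claim about a fixed classical rule, or about whether the cycle attracts nearby solutions. Mechanism (12) requires knowledge of $\mathcal F$, $h$ and $\Omega$, and its dimension and gains grow as the tolerances shrink. Its Lyapunov function includes the budget, so it yields a weaker transient bound than the one in [1].

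## VI. Congestion Game With Exact Foresight

The potential (5) was chosen to give the sharp constant. The phenomenon also occurs on identical parallel links, where $\mathcal F_j(x)=-\ell(x_j)$.

**Proposition 3.** For all $h,\Omega>0$ with $h\Omega\le2$, there are a number of links $n$, a smooth latency $\ell$ with $\ell'>0$, and a well-behaved rule such that (8) has a nonconstant periodic solution in $\mathscr X_\Omega$. For some $\delta>0$, no $(0,\delta)$-accurate mechanism for this game is safe.

**Proof.** With $d=3\epsilon/4$, consider the $4\pi$-periodic load profile

$$\Phi(\sigma):=-\Big(\cos\frac\sigma2-\cos\frac d2\Big)^2-c_1\Big(1-\cos\frac{\sigma-d}2\Big).$$

For $c_1>0$, its maximum is zero and is attained only at $\sigma=d$ modulo $4\pi$. For small $c_1$, we also have $\Phi'(d-\epsilon)<0$. By compactness there is $c_2>0$ such that

$$\Phi(\sigma+\epsilon)>-c_2\implies\Phi'(\sigma)<0 .\tag{23}$$

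Choose $n\ge5$ so that $\{\Phi>-c_2\}$ contains an interval longer than $4\pi/n$. Let $\bar\Phi$ be the mean of $\Phi$, and for small $\varrho>0$ put

$$\bar x_j(t):=\frac1n+\varrho\big(\Phi(\Omega t-4\pi j/n)-\bar\Phi\big).$$

This trajectory lies in $\mathscr X_\Omega$ and is interior. Its two harmonics rotate in orthogonal planes of $\mathbb{TX}$, so it solves an affine differential equation.

Take $\ell(z):=1+[z-\bar z]_+$, with capacity $\bar z:=\frac1n-\varrho(c_2+\bar\Phi)$. At each time $t$, at least one link will exceed its capacity at time $t+h$. By (23), every such link is losing traffic at time $t$. Hence

$$\mathcal F(\bar x(t+h))^\top\dot{\bar x}(t)=-\sum_j[\bar x_j(t+h)-\bar z]_+\,\dot{\bar x}_j(t)>0 .$$

By periodicity, this quantity has a positive minimum. A positive lower bound survives when $\ell$ is replaced by a smooth latency with $\ell'>0$ that is sufficiently close on $[0,1]$. It also survives sufficiently small payoff errors. Lemma 1 then gives the rule, and the argument concludes as in Theorem 1, since the only Nash equilibrium is $\mathbf 1/n$. $\square$

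In this example, every warning of congestion is correct, and drivers are leaving each road when they are warned about it. They return before the horizon elapses, and so create the congestion that was announced.

## VII. Conclusions

The first-order forecast of [1] can be improved to fourth order in $h\Omega$ while keeping a rule-independent Lyapunov function. For concave potential games with Lipschitz payoffs and at least five strategies, no mechanism does better in the worst case, even if only convergence is required. The best leading constant is $1/192^2$. The upper bound also holds with two, three or four strategies, but we have not determined whether it is sharp there.
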